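# Minimal Model Reasoning in $\mathcal{EL}$ Terminologies: Mind Your Definitions!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept satisfiability in minimal models is known to be undecidable for general $\mathcal{EL}$ TBoxes and decidable for weakly acyclic ones. Neither result covers *terminologies*, which consist of definitions $A\equiv C$ and primitive inclusions $A\sqsubseteq C$. We study this case, with all predicates minimized and under the unique name assumption. The problem is undecidable for one fixed terminology of three recursive definitions and one fixed goal concept. If every cycle of the terminology passes through a primitive name, it is NExp-complete, and hardness holds already for acyclic terminologies. Under the same condition, the problem is first-order rewritable for each fixed terminology and goal, so its data complexity is in AC⁰, although minimal models may be infinite. For arbitrary terminologies, the problem is decidable whenever the goal can be unfolded into primitive symbols.

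## 1 Introduction

In a minimal model of a knowledge base, no facts can be given up. Asking whether a concept is satisfiable in such a model, a problem called MinModSat, thus asks whether the knowledge base could justify an instance of the concept.

**Example 1.** Consider the definition $\mathsf{ViralPneumonia}\equiv\mathsf{Pneumonia}\sqcap\exists\mathsf{agent}.\mathsf{Virus}$ and the assertions $\mathsf{ViralPneumonia}(p)$, $\mathsf{agent}(p,s)$, $\mathsf{Isolate}(s)$. The concept $\mathsf{Isolate}\sqcap\mathsf{Virus}$ is satisfiable in a minimal model, since $s$ may be the virus that the diagnosis calls for. This ceases to hold when we add $\mathsf{agent}(p,s')$ and $\mathsf{Virus}(s')$.

Di Stefano, Manière, Ortiz and Šimkus (2025), building on Di Stefano and Šimkus (2024a, 2024b), proved that MinModSat is undecidable in $\mathcal{EL}$. For weakly acyclic TBoxes, they obtained completeness for $\mathrm{NExp}^{\mathrm{NP}}$ in combined complexity and for $\Sigma_2^P$ in data complexity.

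Example 1 falls between these results. Their undecidability proof uses general inclusions, whose complex left-hand sides trigger new existential requirements. On the other hand, even $A\equiv\exists r.B$ is not weakly acyclic. For ontologies in the style of SNOMED CT, they suggest keeping only the right-to-left half of each definition. In Example 1, this would lose even the consequence $\mathsf{Pneumonia}(p)$.

We therefore ask what happens when definitions are kept whole and general inclusions are dropped instead. To our knowledge, this has not been considered. Our contributions, all for plain $\mathcal{EL}$ with unique names, are the following.

- MinModSat is undecidable for a fixed terminology of three definitions and a fixed goal, with only the ABox as input (Theorem 1). This strengthens the known undecidability result. The proof replaces its flooding technique by a counting argument.
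- For arbitrary terminologies, MinModSat is decidable if the goal unfolds into primitive symbols (Theorem 2).
- If no cycle consists of defined names only, MinModSat is NExp-complete (Theorem 3). This class contains all acyclic terminologies and all TBoxes whose left-hand sides are concept names.
- For a fixed terminology of that class and a fixed goal, the problem is first-order rewritable (Theorem 4).

Two lemmas are proved in the appendix, and all other proofs are in the main text.

## 2 Preliminaries

$\mathcal{EL}$ concepts follow the grammar $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$. An ABox $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$.

**Definition 1.** A *terminology* $\mathcal T$ is a finite set of axioms $A\equiv C_A$ and $A\sqsubseteq C_A$, with at most one axiom for each concept name $A$. Names with an axiom of the first kind are *defined*. All other concept names, and all role names, are *primitive*. We put $C_A=\top$ if $A$ has no axiom.

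Draw an edge from $A$ to each concept name in $C_A$. Then $\mathcal T$ is *acyclic* if this graph has no cycle, and *definition-acyclic* if it has no cycle of defined names only. A concept $G$ is *non-recursive* if repeatedly replacing defined names by their definitions terminates. The result is its *unfolding* $\hat G$.

We view an interpretation as a set of *facts* $A(d)$ and $r(d,e)$ over its domain, and call role facts *edges*. The individuals of $\mathcal A$ denote themselves. A model $\mathcal I$ of $\mathcal K=(\mathcal T,\mathcal A)$ is *minimal* if no proper subset of it, over the same domain, is a model. MinModSat asks, given $\mathcal K$ and a *goal* concept $G$, whether $G^{\mathcal I}\neq\emptyset$ in some minimal model $\mathcal I$. We write $n$ for the input size.

A *match* of a concept is a homomorphic image of its syntax tree, that is, a finite set of facts witnessing an instance. Concepts are monotone in the set of facts and are preserved by homomorphisms.

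A *premodel* of $\mathcal K$ satisfies $\mathcal A$ and all inclusions $A\sqsubseteq C_A$. The image of a premodel under a map that fixes the individuals is again a premodel.

**Lemma 1.** *Let $\mathcal I$ be a minimal model and $\mathcal J\subseteq\mathcal I$ a premodel. Then $\mathcal I$ and $\mathcal J$ agree on all primitive symbols. Every fact of $\mathcal I$ is obtained from $\mathcal J$ by finitely many applications of the rules $C_A\sqsubseteq A$, for $A$ defined.*

*Proof.* By monotonicity, the closure of $\mathcal J$ under these rules is contained in $\mathcal I$. It is still a premodel, since $A(d)$ is added only when $d$ satisfies $C_A$. So it is a model, and equals $\mathcal I$. ∎

**Lemma 2.** *(a) In a minimal model, at most $n$ non-asserted edges leave any element. (b) Every model of finite out-degree contains a minimal model.*

*Proof.* (a) Keep all concept facts, the asserted edges, and one witnessing edge for each element and each subconcept $\exists r.D$ of $\mathcal T$ that it satisfies. The subconcepts of $\mathcal T$ keep their extensions, so the result is a model.

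(b) By induction on concepts and finite out-degree, an element satisfies a concept in the intersection of a chain of submodels iff it does so in every member. The intersection is therefore a model, and Zorn's lemma applies. ∎

*Remark.* We cannot flatten nested concepts by one-directional renaming, as is done in the normalization of Di Stefano et al. (2025). The ABox $\{A(a),r(a,b),r(b,c),B(c)\}$ is its own only minimal model under $A\sqsubseteq\exists r.\exists r.B$. Under $A\sqsubseteq\exists r.D$ and $D\sqsubseteq\exists r.B$, adding $r(a,d),D(d),r(d,a),B(a)$ gives a minimal model that satisfies $A\sqcap B$. We work with nested concepts throughout.

## 3 Undecidability without General Inclusions

The reduction of Di Stefano et al. (2025) detects a closed grid square on the left-hand side of an inclusion, and reacts by *flooding* the model with further facts. A definition can detect a pattern too, but by Lemma 1 this never justifies a primitive fact. We close squares by counting instead.

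**Example 2.** Take $P\equiv\exists r.\exists r.\mathsf{Tok}$ and the assertions $P(a_1),\dots,P(a_m)$. In a minimal model, let each $a_j$ select a token, that is, an instance of $\mathsf{Tok}$, two steps away. By Lemma 1, every such selection covers all tokens. Suppose now that there are $m$ tokens. Then no $a_j$ has a choice, since changing its selection alone would leave a token uncovered. Hence all two-step paths from $a_j$ to a token end in the same element.

Counting justifications also appears in the NExp-hardness proof of Di Stefano et al. (2025). From them we further borrow the representation of values by pointers to individuals. The new point is that counting forces paths to meet.

**Theorem 1.** *There are an $\mathcal{EL}$ terminology $\mathcal T$ of three definitions and a concept $G$, both without $\top$, such that it is undecidable, given $\mathcal A$, whether $G$ is satisfiable in a minimal model of $(\mathcal T,\mathcal A)$.*

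A *domino system* $\mathcal D=(T,H,V)$ consists of a finite set $T$ of at least two tiles and relations $H,V\subseteq T^2$. A *torus* for $\mathcal D$ and a word $w=w_0\cdots w_\ell$ over $T$ is a finite set $U$ with commuting permutations $h,v$ and a map $\tau:U\to T$ such that:

- $(\tau(u),\tau(hu))\in H$ and $(\tau(u),\tau(vu))\in V$ for all $u\in U$;
- there are distinct $u_0,\dots,u_\ell$ with $\tau(u_j)=w_j$ and, for $j<\ell$, $hu_j=u_{j+1}$.

The next lemma is a variant of the classical encoding of computations by tiles (see van Emde Boas 1997). It is proved in Appendix A.

**Lemma 3.** *For every nondeterministic one-tape Turing machine $M$ that erases its tape before accepting, there are a domino system $\mathcal D$ and a polynomial-time map $x\mapsto w_x$ on nonempty inputs with the following properties. If $(\mathcal D,w_x)$ has a torus, then $M$ accepts $x$. If $M$ accepts $x$ within $t\geq|x|$ steps, there is a torus of size at most $(t+2)^2$.*

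**The terminology.** Fix $\mathcal D$. The cells of the torus will have colors $i\in\mathbb Z_7$. A cell of color $i$ will have one $r$-successor of color $i+\delta$ for each $\delta\in S=\{0,1,3\}$. Each $k\in S+S=\{0,1,2,3,4,6\}$ is a sum of two members of $S$ in just one way modulo 7, up to order. Below, $i,\delta,k$ range over $\mathbb Z_7$, $S$ and $S+S$.

A cell of color $i$ with tile $t$ points by the role $\mathsf{val}$ to an individual $b_{i,t}$. Let $\mathcal F_i$ consist of the nonempty sets

$$\{(i,t''):t''\neq t\}\cup\{(i+1,t''):t''\neq t'\}\quad\text{for }(t,t')\notin H,$$

$$\{(i,t''):t''\neq t\}\cup\{(i+3,t''):t''\neq t'\}\quad\text{for }(t,t')\notin V.$$

We use a concept name $[B]$ for each of these sets $B$, and for each $B=\{i\}\times T$. The following are abbreviations:

$$
\begin{aligned}
\mathit{Col}_i&:=\mathsf{Cell}\sqcap\exists\mathsf{val}.[\{i\}\times T],\\
\mathit{Ask}_i&:=\mathsf{Cell}\sqcap\exists\mathsf{val}.\mathsf{Any}\sqcap\textstyle\bigsqcap_k\exists r.\exists r.\mathsf{Tok}_{i,k},\\
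\mathit{Ok}_i&:=\mathit{Col}_i\sqcap\textstyle\bigsqcap_k\mathsf{Tok}_{i-k,k}\sqcap\bigsqcap_\delta\exists r.\mathit{Col}_{i+\delta}\sqcap\bigsqcap_{B\in\mathcal F_i}\exists r.\exists\mathsf{val}.[B],\\
\mathit{Ask}&:=\textstyle\bigsqcap_i\exists c_i.\mathit{Ask}_i,\qquad \mathit{Ok}:=\bigsqcap_i\exists c_i.\mathit{Ok}_i.
\end{aligned}
$$

The terminology $\mathcal T$ has one definition to generate cells, one to check them, and one to read the input:

$$\mathsf{Gen}\equiv\mathit{Ask}\sqcap\exists\mathsf{next}.\mathsf{Gen},\qquad \mathsf{Chk}\equiv\mathit{Ok}\sqcap\exists\mathsf{next}.\mathsf{Chk},\qquad \mathsf{Inp}\equiv\mathsf{Cell}\sqcap\exists s.\mathsf{Inp}.$$

The goal is $G=\mathsf{Start}\sqcap\mathsf{Chk}\sqcap\exists s.\mathsf{Inp}$.

**The ABox.** For a word $w$, the ABox $\mathcal A_w$ has four parts.

- *Start:* $\mathsf{Start}(a)$ and $\mathsf{Gen}(a)$.
- *Values:* all $\mathsf{Any}(b_{i,t})$, and $[B](b_{i,t})$ whenever $(i,t)\in B$.
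- *Sink:* an individual $z$ with loops for $\mathsf{next},r,s$ and all $c_i$, with $\mathsf{val}$-edges to all $b_{i,t}$, and with the names $\mathsf{Gen},\mathsf{Chk},\mathsf{Inp},\mathsf{Cell}$ and all $\mathsf{Tok}_{i,k}$.
- *Input:* an $s$-path $a,o_0,\dots,o_\ell,z$, an $r$-path $o_0,\dots,o_\ell$, and the assertions $r(o_j,o_j)$ and $\mathsf{val}(o_j,b_{j\bmod 7,\,w_j})$.

The sink satisfies all three right-hand sides already in the ABox, so it justifies no further facts.

For the next three claims, let $\mathcal I$ be a minimal model of $(\mathcal T,\mathcal A_w)$ that satisfies $G$. We select a premodel in it.

1. For each $d\in\mathsf{Gen}^{\mathcal I}$, choose a $\mathsf{next}$-successor $\nu(d)\in\mathsf{Gen}^{\mathcal I}$ and $c_i$-successors $\gamma_i(d)\in\mathit{Ask}_i^{\mathcal I}$. For $d=z$, choose $z$. Put $N=\{a,\nu(a),\nu^2(a),\dots\}\setminus\{z\}$, $Y_i=\gamma_i(N)\setminus\{z\}$ and $Y=\bigcup_iY_i$.
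2. For each $y\in Y$, choose a $\mathsf{val}$-edge into $\mathsf{Any}$. If $y$ is some $o_j$, choose the asserted one.
3. For all $i,k$ and $y\in Y_i$, choose a two-step $r$-path from $y$ into $\mathsf{Tok}_{i,k}$.

Let $\mathcal J$ consist of $\mathcal A_w$, the facts $\mathsf{Gen}(d)$ for $d\in N$, and the matches of $C_{\mathsf{Gen}}$ at these $d$ that the choices determine. This is a premodel, so Lemma 1 applies to it, whichever paths are chosen in step 3.

**Claim 1.** *The sets $Y_i$ are finite and pairwise disjoint, $Y_i\subseteq\mathit{Ok}_i^{\mathcal I}$, and $\mathit{Col}_i^{\mathcal I}=Y_i\cup\{z\}$. Each $y\in Y_i$ has a unique $\mathsf{val}$-successor, of the form $b_{i,\tau(y)}$. Moreover, $o_j\in Y_{j\bmod7}$ and $\tau(o_j)=w_j$.*

*Proof.* As $\mathcal I$ and $\mathcal J$ agree on primitive symbols, $\mathsf{next}$ and the $c_i$ are functional, $\mathsf{val}$ is functional outside $z$, and $\mathsf{Cell}^{\mathcal I}=Y\cup\{z\}$. The symbols $\mathsf{Start}$, $s$ and $[B]$ are interpreted as in the ABox. In particular, $G$ holds at $a$.

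The only instance of $\mathsf{Chk}$ in $\mathcal J$ is $z$, and $\mathsf{Chk}(a)$ has a finite derivation from $\mathcal J$. So the $\mathsf{next}$-path from $a$ reaches $z$, and $\mathit{Ok}$ holds all along it. Thus $N$ is finite and $Y_i\subseteq\mathit{Ok}_i^{\mathcal I}$. Functionality of $\mathsf{val}$ gives disjointness, the map $\tau$, and the extension of $\mathit{Col}_i$. Finally, $\mathsf{Inp}(o_0)$ makes every $o_j$ an instance of $\mathsf{Cell}$, and its asserted $\mathsf{val}$-edge determines its color and tile. ∎

For $y\in Y_i$, we can now choose an $r$-successor $f_\delta(y)\in Y_{i+\delta}\cup\{z\}$. We take $f_0(o_j)=o_j$ and, for $j<\ell$, $f_1(o_j)=o_{j+1}$. We also put $f_\delta(z)=z$.

**Claim 2.** *The maps $f_0,f_1,f_3$ restrict to commuting permutations of $Y$. The $r$-successors of $y\in Y$ are exactly $f_0(y),f_1(y),f_3(y)$.*

*Proof.* If $y\in Y_i$ and $\delta+\delta'=k$, the path $y,\ f_\delta y,\ f_{\delta'}f_\delta y$ ends in $Y_{i+k}\cup\{z\}\subseteq\mathsf{Tok}_{i,k}^{\mathcal I}$. So we may use paths of this form in step 3, ordering $\delta,\delta'$ independently for each $y$. For every such selection, Lemma 1 shows that the endpoints of the $|Y_i|$ paths cover $\mathsf{Tok}_{i,k}^{\mathcal I}\setminus\{z\}$, and hence $Y_{i+k}$.

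For $k=1$, this gives $|Y_{i+1}|\le|Y_i|$ around $\mathbb Z_7$. All $Y_i$ therefore have the same finite size, and every selection defines a bijection $Y_i\to Y_{i+k}$. Two bijections that agree on all arguments but one are equal. Swapping the order at a single $y$ thus yields $f_{\delta'}f_\delta y=f_\delta f_{\delta'}y$.

For $\delta=\delta'$, we see that $f_\delta^2$ permutes $Y$. As $f_\delta(z)=z$, the map $f_\delta$ sends $Y$ into $Y$, and so permutes it. Finally, every $r$-edge of $\mathcal J$, asserted or selected, now has the form $r(d,f_\delta d)$. By Lemma 1, the same holds in $\mathcal I$. ∎

**Claim 3.** *With $h=f_1f_0^{-1}$ and $v=f_3f_0^{-1}$, the tuple $(Y,h,v,\tau)$ is a torus for $(\mathcal D,w)$.*

*Proof.* The permutations commute, and $ho_j=o_{j+1}$. Let $u\in Y_i$. The cell $f_0^{-1}u\in Y_i$ has exactly the $r$-successors $u,hu,vu$, of colors $i,i+1,i+3$. If $(\tau(u),\tau(hu))\notin H$, none of them has its value in the corresponding set of $\mathcal F_i$. This contradicts $\mathit{Ok}_i$. The argument for $V$ is the same. ∎

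**Claim 4.** *If $(\mathcal D,w)$ has a torus, then $G$ is satisfied in a finite minimal model of $(\mathcal T,\mathcal A_w)$.*

*Proof.* Extend $\mathcal A_w$ by the cells $\mathbb Z_7\times U$, identifying $o_j$ with $(j\bmod7,u_j)$. Give $(i,u)$ the names $\mathsf{Cell}$ and all $\mathsf{Tok}_{i-k,k}$, a $\mathsf{val}$-edge to $b_{i,\tau(u)}$, and $r$-edges to

$$f_0(i,u)=(i,u),\qquad f_1(i,u)=(i+1,hu),\qquad f_3(i,u)=(i+3,vu).$$

Arrange elements $d_u$, for $u\in U$, in a $\mathsf{next}$-path followed by $z$. The first is $a$ and the others are new. Add $c_i(d_u,(i,u))$, $\mathsf{Gen}(d_u)$, $\mathsf{Chk}(d_u)$, and all $\mathsf{Inp}(o_j)$. Each $(i,u)$ satisfies $\mathit{Ask}_i$ and $\mathit{Ok}_i$, and the result is a model in which $a$ satisfies $G$.

Consider any submodel. From $\mathsf{Gen}(a)$, it contains the $\mathsf{next}$-path, the $c_i$- and $\mathsf{val}$-edges, and all $\mathsf{Gen}$- and $\mathsf{Cell}$-facts. For $k=\delta+\delta'$, the only instance of $\mathsf{Tok}_{i,k}$ two steps from $(i,u)$ is $f_\delta f_{\delta'}(i,u)$. As $u$ varies, these exhaust the cells of color $i+k$, so the submodel contains all tokens. For $k=2\delta$ the path itself is unique, so it contains all $r$-edges. The facts for $\mathsf{Chk}$ and $\mathsf{Inp}$ then follow backwards from $z$. ∎

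Theorem 1 follows from Claims 3 and 4, by applying Lemma 3 to a machine with an undecidable language.

## 4 Keeping Recursion in Check

The reduction uses recursion to generate an unbounded structure, and again in the goal to inspect all of it. We now show that generation alone does not cause undecidability.

### 4.1 Non-Recursive Goals

An interpretation is a *$Z$-forest* if every element outside the set $Z$ is reachable from $Z$ and has exactly one incoming edge. Edges into $Z$ are unrestricted.

**Lemma 4.** *If a non-recursive $G$ is satisfiable in a minimal model, then there is a minimal model that is a $Z$-forest, where $|Z|\le n+|\hat G|$ and $Z$ contains the individuals and the elements of a match of $\hat G$.*

*Proof.* Take a minimal model $\mathcal I$ with a match of $\hat G$, and let $Z$ consist of the individuals and the elements of the match. Unravel $\mathcal I$ outside $Z$. The new elements are the paths that start in $Z$ and never return to it. Each path copies the concept names and the edges into $Z$ of its last element, and has the corresponding edge to each one-step extension.

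Every path satisfies the same concepts as its last element. The result is thus a model, and by Lemma 2 it contains a minimal model $\mathcal J$. Mapping paths to their last elements sends $\mathcal J$ onto a premodel inside $\mathcal I$, which contains the match by Lemma 1. A fact over $Z$ is its own only preimage, so $\mathcal J$ contains the match.

The part of $\mathcal J$ reachable from $Z$ is a premodel. By Lemma 1, all other elements are isolated, and we discard them. ∎

**Theorem 2.** *MinModSat is decidable for arbitrary $\mathcal{EL}$ terminologies and non-recursive goals.*

*Proof.* There are finitely many sizes of $Z$ to try. By Lemma 2(a), the forest of Lemma 4 fits into $|Z|$ copies of the full $n$-ary tree. Describe it by sets of nodes: the domain, the extension of each concept name, the nodes entered by an $r$-edge from their parent, and the nodes with an $r$-edge to $z$, for each $r$ and $z\in Z$.

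Subinterpretations correspond to shrinking these sets, other than the domain. So the existence of a minimal model of this form that satisfies $G$ is a monadic second-order sentence. The monadic second-order theory of the full infinite tree of any finite arity is decidable (Rabin 1969). ∎

### 4.2 Definition-Acyclic Terminologies

For definition-acyclic $\mathcal T$, we unfold the primitive inclusions, the assertions and the goal, and then discard the definitions. The extensions of the defined names are monotone functions of the primitive facts, so the minimal models before and after this step correspond.

The unfolded KB has only inclusions $P\sqsubseteq C_P$, role assertions, and assertions $C(a)$. Its models are its premodels, and any union of models of $\mathcal T$ is a model of $\mathcal T$. Unfolded concepts may have exponential size. However, their set $\mathit{Sub}$ of distinct subconcepts, with $\top$ added, has at most $n$ members, each of role depth below $n$.

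Minimal models can be infinite, as $\mathsf{Person}\sqsubseteq\exists\mathsf{parent}.\mathsf{Person}$ shows. Small ones nevertheless suffice.

**Lemma 5.** *If $\mathcal T$ is definition-acyclic and $G$ is satisfiable in a minimal model, then it is satisfiable in a minimal model of size $2^{\mathrm{poly}(n)}$.*

*Proof sketch.* Start from Lemma 4. For each fact near $Z$, there is a finite argument showing that it cannot be removed, and we must preserve these arguments while merging distant elements. Exponentially many arguments may pass through one element, so recording them all would give doubly exponentially many labels. We reorganize the arguments along a laminar family of sets of facts, after which only exponentially many labels occur. Appendix B gives the full proof. ∎

**Theorem 3.** *MinModSat is NExp-complete for definition-acyclic $\mathcal{EL}$ terminologies. The lower bound holds for acyclic terminologies without $\top$.*

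*Proof.* For the upper bound, guess a model of the size given by Lemma 5 that satisfies $G$. Its minimality can be tested in time polynomial in its size and $n$. For each fact $f$, delete $f$, and then repeatedly delete facts $P(d)$ for which $C_P$ fails at $d$. This leaves the largest subset that avoids $f$ and satisfies $\mathcal T$. The model is minimal iff each of these subsets violates $\mathcal A$.

For the lower bound, apply Lemma 3 to an exponential-time machine for an NExp-complete language. Choose $m$, polynomial in $|x|$, such that an accepted $x$ has a torus of size at most $2^m$. Replace the terminology of Section 3 by the following, for $j<m$:

$$\mathsf{Gen}_0\equiv\mathit{Ask},\qquad\mathsf{Gen}_{j+1}\equiv\exists l_j.\mathsf{Gen}_j\sqcap\exists l'_j.\mathsf{Gen}_j,$$

$$\mathsf{Chk}_0\equiv\mathit{Ok},\qquad\mathsf{Chk}_{j+1}\equiv\exists l_j.\mathsf{Chk}_j\sqcap\exists l'_j.\mathsf{Chk}_j.$$

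Delete the sink from $\mathcal A_{w_x}$ and replace $\mathsf{Gen}(a)$ by $\mathsf{Gen}_m(a)$. The goal is $\mathsf{Start}\sqcap\mathsf{Chk}_m\sqcap\exists s.(\mathsf{Cell}\sqcap\exists s.(\mathsf{Cell}\sqcap\cdots))$, with $\ell+1$ occurrences of $\mathsf{Cell}$.

Given a minimal model satisfying the goal, select witnesses for $\mathsf{Gen}_m(a)$ as before. By Lemma 1, all $l_j$, $l_j'$ and $c_i$ are functional. So $\mathit{Ok}$ holds on the finite set $N$ of elements reached by descending all $m$ levels from $a$. Claims 1–3 follow as before, and $x$ is accepted.

Conversely, given a torus with $|U|\le2^m$, repeat Claim 4 with a complete binary tree of depth $m$ in place of the $\mathsf{next}$-path. Map its leaves onto $U$, and let a leaf mapped to $u$ have $c_i$-successor $(i,u)$. Every edge of the tree is needed for $\mathsf{Gen}_m(a)$, and the rest of the minimality argument is unchanged. ∎

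### 4.3 Data Complexity

Example 1 shows that MinModSat is not monotone in the ABox. Still, only boundedly many individuals need to take an active part in justifying the goal.

**Theorem 4.** *For every definition-acyclic $\mathcal{EL}$ terminology $\mathcal T$ and $\mathcal{EL}$ concept $G$, there is a first-order sentence that holds in an ABox $\mathcal A$, viewed as a finite structure, iff $G$ is satisfiable in a minimal model of $(\mathcal T,\mathcal A)$. In particular, the data complexity is in AC⁰.*

We work with the unfolded KB, and ignore symbols that occur neither in $\mathcal T$ nor in $G$. Let $R$ be the set of role assertions.

For an individual $b$, let $\mathcal U_b$ be the canonical tree model of $\mathcal T$ and the concept assertions on $b$, in which each existential requirement receives a new child. It has root $b$ and finite out-degree. Up to isomorphism, it depends only on the names asserted for $b$. It maps homomorphically, fixing $b$, into every model of $\mathcal K$.

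For a set $Z$ of individuals, put $\mathcal B_Z=R\cup\bigcup_{b\notin Z}\mathcal U_b$. A *$Z$-witness* is a set $\mathcal W$ of facts over $Z$ and new elements, of finite out-degree, such that:

- $\mathcal W\cup\mathcal B_Z$ is a model of $\mathcal K$;
- some match of $\hat G$ in $\mathcal W$ is contained in every model $\mathcal J\subseteq\mathcal W\cup\mathcal B_Z$ of $\mathcal K$.

**Claim 5.** *$G$ is satisfiable in a minimal model iff there is a $Z$-witness for some $Z$ with $|Z|\le2|\hat G|$.*

*Proof.* The "if" direction follows from Lemma 2(b). Conversely, fix a minimal model $\mathcal I$ and a match of $\hat G$. Put $\mathcal U=\bigcup_b\mathcal U_b$ and $\mathcal U_{-a}=\bigcup_{b\ne a}\mathcal U_b$, with all non-root elements outside $\mathcal I$.

The facts in $R$ and the concept facts at the roots of $\mathcal U$ belong to every model. Let $f$ be any other fact of the match. Let $\mathcal M_f$ be the largest subset of $\mathcal I\setminus\{f\}$ with $\mathcal M_f\cup\mathcal U\models\mathcal T$, which exists by closure under unions. It contains $R$ and the root facts, and $\mathcal M_f\cup\mathcal U\models\mathcal K$.

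We first show that $\mathcal M_f\cup\mathcal U_{-a}\not\models\mathcal K$ for some individual $a$. Suppose otherwise. We prove by induction on $D$ that an element $d$ of $\mathcal I$ satisfying $D$ in $\mathcal M_f\cup\mathcal U$ also satisfies it in $\mathcal M_f$.

The only nontrivial case is $D=\exists r.D'$, where $d$ is an individual $a$ and the witness is a child of $a$ in $\mathcal U_a$. By assumption, $\mathcal U_a$ maps into $\mathcal M_f\cup\mathcal U_{-a}$. The image $e$ of the child satisfies $D'$ in $\mathcal M_f\cup\mathcal U$. Also $r(a,e)\in\mathcal M_f$, since no edge of $\mathcal U_{-a}$ leaves $a$. The induction hypothesis now applies to $e$.

It follows that $\mathcal M_f\models\mathcal K$, which contradicts minimality. So such an individual exists, and we call it $a_f$.

Let $Z$ consist of the $a_f$ and the individuals in the match. Obtain $\mathcal W$ from $\mathcal I$ by renaming each individual outside $Z$ to a new element. Then $\mathcal W\cup\mathcal B_Z\models\mathcal K$.

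Suppose that a submodel omits a fact $f$ of the match. Undoing the renaming maps it onto a model $\mathcal J\subseteq\mathcal I\cup\mathcal U_{-a_f}$. This model still omits $f$, because $f$ has no other preimage. As $\mathcal J\cup\mathcal U\models\mathcal T$, we have $\mathcal J\cap\mathcal I\subseteq\mathcal M_f$, and so $\mathcal J\subseteq\mathcal M_f\cup\mathcal U_{-a_f}$.

Now map $\mathcal U_{a_f}$ into $\mathcal J$ and fix all other elements. This sends the model $\mathcal M_f\cup\mathcal U$ onto $\mathcal M_f\cup\mathcal U_{-a_f}$, which is therefore a model. This contradicts the choice of $a_f$. ∎

Enumerate $Z$ as $\bar z=(z_1,\dots,z_m)$. Let $\mathrm{tp}_0(b)$ record the names asserted for $b$ and the index $i$ with $b=z_i$, if there is one. Put

$$\mathrm{tp}_{j+1}(b)=\big(\mathrm{tp}_0(b),\ \{(r,\mathrm{tp}_j(b')):r(b,b')\in R\}\big).$$

Let $q\geq1$ bound the role depth of the unfolded concepts of $\mathcal T$ and $G$. The *type* of $\bar z$ is $(\mathrm{tp}_q(z_i))_{i\le m}$.

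**Claim 6.** *Whether a $Z$-witness exists depends only on the type of $\bar z$.*

*Proof.* Suppose that $\bar z$ has the same type in $\mathcal A$ and $\mathcal A'$, with associated sets $\mathcal B_Z$ and $\mathcal B_Z'$. Let $\mathcal W$ be a witness for $\mathcal A$, and let $\mathcal V\subseteq\mathcal W$. For $j\le q$, relate each new element of $\mathcal W$ to itself, and relate individuals of the two ABoxes with equal $\mathrm{tp}_j$.

By induction, related elements satisfy the same concepts of depth at most $j$ in $\mathcal V\cup\mathcal B_Z$ and $\mathcal V\cup\mathcal B'_Z$. Indeed, they carry the same names, edges of $\mathcal V$ are matched by themselves, asserted edges are matched using the types, and the trees below related individuals are isomorphic.

The requirements of the facts in $\mathcal B_Z$, and the assertions on individuals outside $Z$, are met within $\mathcal B_Z$. The same holds for $\mathcal B_Z'$. Hence $\mathcal V\cup\mathcal B_Z\models(\mathcal T,\mathcal A)$ iff $\mathcal V\cup\mathcal B'_Z\models(\mathcal T,\mathcal A')$.

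By closure under unions, a fact $f\in\mathcal W$ lies in every submodel of $\mathcal W\cup\mathcal B_Z$ iff either $f$ is a role assertion over $Z$, or no $\mathcal V\subseteq\mathcal W\setminus\{f\}$ makes $\mathcal V\cup\mathcal B_Z$ a model. Both conditions transfer to $\mathcal A'$, so $\mathcal W$ is a witness for $\mathcal A'$. ∎

*Proof of Theorem 4.* There are finitely many types of tuples of length at most $2|\hat G|$, and each is first-order definable. By Claims 5 and 6, it suffices to say that some tuple realizes a type that admits a witness. ∎

## 5 Related Formalisms

**Tuple-generating dependencies.** Claims 1–4 also hold if we keep only the left-to-right half of the definition of $\mathsf{Gen}$ and the right-to-left halves for $\mathsf{Chk}$ and $\mathsf{Inp}$. Closing the selected $\mathcal J$ under the latter two rules gives a model, which replaces Lemma 1. The minimality argument in Claim 4 uses only these three halves.

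Hence truth of a fixed tree-shaped query in some minimal model is undecidable for a fixed set of one linear TGD, with a multi-atom head, and two monadic Datalog rules. The Datalog rules never trigger the TGD.

**Other semantics for terminologies.** Classical subsumption for cyclic $\mathcal{EL}$ terminologies is polynomial (Baader 2003). Di Stefano and Šimkus (2024a) obtain exponential-time reasoning for $\mathcal{ALCI}$ terminologies under a stable model semantics that does not minimize the undefined predicates. Circumscription with restricted TBoxes was studied by Bonatti, Lutz and Wolter (2009) for extensions of $\mathcal{ALC}$, and by Bonatti, Faella and Sauro (2011) for $\mathcal{EL}$. In the decidable fragments of the latter work, roles vary.

**Minimal supports.** Bienvenu, Figueira and Lafourcade (2026) ask whether a fact belongs to a minimal support of a query within a given database. In our problem, the surrounding structure is not given and has no a priori size bound.

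## 6 Conclusion

Dropping general inclusions does not make minimal model reasoning in $\mathcal{EL}$ decidable, even for a fixed ontology. Excluding recursion among defined names as well does. Both halves of every definition, and arbitrary cycles through primitive names, can then be kept at NExp combined complexity and AC⁰ data complexity.

We have not determined the exact complexity in Theorem 2. Our proof of Theorem 4 shows that a rewriting exists, but gives no procedure for computing it. Role inclusions, which medical terminologies commonly use, are also left open.

## Appendix A: Proof of Lemma 3

We use machines that never try to leave the left end of their one-way infinite tape. They accept by entering a halting state $q_f$ with only blanks $\square$ on the tape.

Tiles are quadruples of colors (west, south, east, north), and $H,V$ require adjacent colors to match. For tape symbols $a,b,c$, we use:

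- the *wall* $(\circ,\#,\circ,\#)$, the tiles $(\circ,a,\circ,a)$, and the *erasing* tile $(\circ,q_f\square,\circ,\square)$;
- $(\circ,qa,\overrightarrow{p},b)$ and $(\overrightarrow{p},c,\circ,pc)$ for each transition $(q,a)\mapsto(p,b,\text{right})$;
- $(\overleftarrow{p},qa,\circ,b)$ and $(\circ,c,\overleftarrow{p},pc)$ for each transition $(q,a)\mapsto(p,b,\text{left})$;
- the *floor* tiles: the *origin* $(1,\#,0,\#)$, the tiles $(0,\square,0,\gamma)$ for each symbol or state-symbol pair $\gamma$, and $(0,\square,1,\square)$ and $(1,\square,1,\square)$.

For $x=x_1\cdots x_k$, the word $w_x$ consists of the origin, the tiles $(0,\square,0,\gamma)$ for $\gamma=q_0x_1,x_2,\dots,x_k$, and $(0,\square,1,\square)$.

An accepting run of at most $t\ge k$ steps gives a torus with one separating column and $t+1$ tape columns. It has a floor row, one row per step, and a row that erases the head.

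Conversely, a torus gives the doubly periodic tiling $(i,j)\mapsto\tau(h^iv^ju_0)$. In row 0, the word $w_x$ is followed by tiles $(1,\square,1,\square)$ up to the next origin. A row that contains a floor tile contains only floor tiles, and by periodicity there is a next floor row above row 0. Until that row, the columns of the two origins contain walls.

Between these columns, the north colors of row 0 spell the initial configuration. As long as the head is present, each further row either performs a step of $M$ or erases the head in state $q_f$. The south colors of a floor row contain no head, so $q_f$ is reached. ∎

## Appendix B: Proof of Lemma 5

Take the $Z$-forest $\mathcal I$ of Lemma 4, as a minimal model of the unfolded KB. Each element has at most $n$ children. Elements at distance at most $n$ from $Z$ form the *core*, which has size $2^{\mathrm{poly}(n)}$. The others are *deep*. A *core fact* has all its elements in the core. We repeatedly use the following observation:

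(∗) A walk of length at most $n$ that ends in a deep element avoids $Z$, and so descends along tree edges.

A *position* is a pair $(d,D)$ with $D\in\mathit{Sub}$ and $d\in D^{\mathcal I}$. We identify the concept fact $P(d)$ with $(d,P)$. A position $(a,C)$ is *asserted* if $C(a)$ is an assertion.

The *local steps* are $(d,P)\to(d,C_P)$ and $(d,D_1\sqcap D_2)\to(d,D_i)$. There is also a step $(d,\exists r.D)\to(e,D)$ if $e$ is a child of $d$ and is the only $r$-successor of $d$ in $D^{\mathcal I}$.

### Sources of deep facts

**Claim 7.** *Every deep concept fact is reachable by steps from a core concept fact.*

*Proof.* Let $g$ be a concept fact at a deep element $v$. Let $X$ be the set of concept facts at $v$ from which $g$ is reachable by local steps, including $g$. Call a position *broken* if it fails in $\mathcal I\setminus X$. From the element of a broken position $(d,D)$ there is a walk to $v$ no longer than the role depth of $D$.

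By (∗), no asserted position is broken. By minimality, there is thus a fact $(u,Q)\notin X$ such that $(u,C_Q)$ is broken.

A broken conjunction has a broken conjunct. If $(d,\exists r.D)$ is broken, then so is $(e,D)$ for every witness $e$ in $\mathcal I$. By (∗), each such $e$ is the child of $d$ towards $v$, so the witness is unique. We can therefore take steps from $(u,Q)$ to a member of $X$, and on to $g$.

If $u=v$, all these steps are local, which contradicts $(u,Q)\notin X$. So $u$ is a proper ancestor of $v$, and the claim follows by induction on the distance from $Z$. ∎

Fix a spanning forest of the positions reachable by steps from core concept facts, whose roots are exactly the core concept facts. For a concept fact $g$, let $\mathrm{src}(g)$ be its root. We call the forest path from $\mathrm{src}(g)$ to $g$ the *branch* of $g$.

### Why core facts cannot be removed

Let $F$ be the set of core facts other than role assertions, and let $\emptyset\ne X\subseteq F$. An *$X$-proof* is a finite tree of positions built with these rules:

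- **(R0)** A concept fact in $X$ needs no premise.
- **(R1)** A position $p$ follows from $p'$ if $p\to p'$ is a local step.
- **(R2)** $(d,\exists r.D)$ follows from all positions $(e,D)$ with $r(d,e)\in\mathcal I\setminus X$.

Such a proof shows that its conclusion fails in every submodel disjoint from $X$. We allow (R2) to list also the superfluous premises $(e,D)$ with $r(d,e)\in X$. Then every step $p\to p'$ is an inference of $p$ from $p'$.

**Claim 8.** *Some asserted position has an $X$-proof.*

*Proof.* Remove from $\mathcal I$ the set $X$ and all concept facts that have an $X$-proof. By induction on concepts and finite out-degree, every position without an $X$-proof still holds. By (R1), the remaining facts satisfy $\mathcal T$. They include the role assertions, so by minimality they violate a concept assertion. ∎

In such a proof, consider the nodes that are asserted positions, or are concept facts $g$ with $\mathrm{src}(g)\notin X$. Choose one, $p_X$, whose subproof $\Pi_X$ contains no other such node. Then every concept fact $g$ at a non-root node of $\Pi_X$ has $\mathrm{src}(g)\in X$. If such a $g$ is in the core, it belongs to $X$, and we make it a leaf.

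Define the *exit* $e(X)$ to be a new symbol $\star$ if $p_X$ is asserted, and $\mathrm{src}(p_X)$ otherwise. In both cases $e(X)\notin X$.

**Claim 9.** *There is a list $\mathcal L$ of at most $2|F|$ nonempty subsets of $F$ with the following properties.*

1. *If two members intersect, the earlier is contained in the later.*
2. *Let $\mathcal J$ be a set of facts that meets every $X\in\mathcal L$ with $e(X)\in\mathcal J\cup\{\star\}$. Then $F\subseteq\mathcal J$.*

*Proof.* We contract cycles, as in the branching algorithm of Edmonds (1967). Start with the partition of $F\cup\{\star\}$ into singletons. Each block $X$ without $\star$ points to the block of $e(X)$. If some block points to the block of $\star$, merge these two. Otherwise the pointers contain a cycle, whose blocks we merge. Repeat until one block remains.

Let $\mathcal L$ list all blocks without $\star$, in order of creation. The size bound and property 1 are immediate.

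For property 2, we maintain that $\mathcal J\cup\{\star\}$ contains all or none of each block. Under this invariant, if it contains the block to which $X$ points, then it meets $X$, and so contains $X$. Hence both kinds of merger preserve the invariant. The last block contains $\star$, so $F\subseteq\mathcal J$. ∎

### Labels

Process the proofs $\Pi_X$ in the order of $\mathcal L$. Suppose that a non-root node of $\Pi_X$ is a deep concept fact $g$ that also occurs at a non-root node of an already processed $\Pi_{X'}$. Then $\mathrm{src}(g)\in X\cap X'$, so $X'\subseteq X$. We cut off the subproof at $g$ and refer to the earliest such $X'$ instead. After this pruning, each deep concept fact is expanded at a non-root node for at most one $X$.

If $p_X$ is not asserted, its branch extends $\Pi_X$ to a proof of $e(X)$. A *mark* is a pair $(X,p)$ with $X\in\mathcal L$ and $p$ in the pruned $\Pi_X$ or on this branch. There are finitely many marks. Each is justified from other marks by (R0)–(R2), or by

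- **(R3)** $(X,g)$ follows from $(X',g)$, where $X'\subseteq X$ is earlier and $g$ is deep.

Rank the occurrences of marks lexicographically, by the place of $X$ in $\mathcal L$ and the height of the subproof. Give each mark the rank and justification of an occurrence of least rank. Premises then have smaller rank than their conclusion.

The *label* of a deep element $v$ consists of the set of $D\in\mathit{Sub}$ true at $v$, and the set of pairs $(X,D)$ such that $(X,(v,D))$ is a mark.

**Claim 10.** *There are $2^{\mathrm{poly}(n)}$ distinct labels.*

*Proof.* Call $v$ *exceptional* if some $p_X$ lies at $v$ or at one of its $n$ nearest ancestors. There are at most $|\mathcal L|\,n^{n+1}$ exceptional elements. Let $v$ be deep and not exceptional.

Suppose that the pruned $\Pi_X$ has a node at $v$. From its parent in the proof, move towards the root, stopping at the first concept fact or at the root. Fewer than $n$ edges of $\mathcal I$ are crossed. By (∗), we stop at $v$ or at one of its $n$ nearest ancestors, and hence not at the root of the proof.

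We have therefore found an expanded non-root concept fact. It is deep, and it determines $X$. There are at most $n(n+1)$ candidates for this fact, so the pruned proofs contribute at most $n^2(n+1)$ pairs to the label of $v$.

For the branches, let $B(p)$ be the set of $X$ such that $p_X$ is not asserted and its branch contains $p$. Since the branches lie in one forest, any two sets $B(p)$ are nested or disjoint. They thus take at most $2|\mathcal L|+1$ values.

The label of $v$ is determined by a subset of $\mathit{Sub}$, polynomially many pairs $(X,D)$, and the at most $n$ sets $B(v,D)$. As $|\mathcal L|\le2^{\mathrm{poly}(n)}$, the claim follows. ∎

### The small model

The *weight* of a deep element is the number of elements in its subtree that carry a mark. For each label, choose a deep element of least weight with that label. Let $\rho$ send each deep element to the representative of its label, and fix the core.

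Let $\mathcal I'$ consist of the core and the representatives, with their concept facts. For each of these elements $d$ and each $r(d,e)\in\mathcal I$, it has the edge $r(d,\rho(e))$. By induction on concepts, each element of $\mathcal I'$ satisfies the same members of $\mathit{Sub}$ as in $\mathcal I$. So $\mathcal I'$ is a model of size $2^{\mathrm{poly}(n)}$.

**Claim 11.** *Let $\mathcal J\subseteq\mathcal I'$ be a model, and let $(X,(d,D))$ be a mark with $d$ in $\mathcal I'$. If $\mathcal J\cap X=\emptyset$, then $d\notin D^{\mathcal J}$.*

*Proof.* In each justification, replace every premise $(X',(e,D'))$ by $(X',(\rho(e),D'))$. This is again a mark, since $\rho$ preserves labels. The resulting inferences are sound for $\mathcal J$. For (R2), this holds because $\rho$ preserves the concepts in $\mathit{Sub}$ and fixes the edges in $X$.

It remains to exclude an infinite sequence of marks, each a premise of its predecessor. A core concept fact occurs as a premise only for a set $X$ that contains it, and is then justified by (R0). So, after the first mark of an infinite sequence, every move from a core element passes to a proper subconcept. In particular, the sequence cannot remain in the core forever.

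It cannot move into $Z$ either, since concepts have role depth below $n$ and it would then never leave the core. All edges from deep elements to the core end in $Z$, so the sequence eventually stays among the representatives.

There, a move by (R1) or (R3) keeps the element and decreases the rank. A move from $d$ to $\rho(e)$, for a child $e$ of $d$, decreases the weight: since $d$ carries a mark,

$$\mathrm{weight}(\rho(e))\le\mathrm{weight}(e)<\mathrm{weight}(d).$$

So no infinite sequence exists. ∎

Finally, let $\mathcal J$ be a minimal model contained in the finite model $\mathcal I'$. For each $X\in\mathcal L$, apply Claim 11 to the asserted position $p_X$ if $e(X)=\star$, and to $e(X)$ otherwise. This shows that $\mathcal J$ meets $X$ whenever $e(X)\in\mathcal J\cup\{\star\}$. By Claim 9, $F\subseteq\mathcal J$. As $\mathcal J$ also contains the role assertions, it contains every core fact, and in particular the match of $\hat G$ in $Z$. ∎
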